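# A Dichotomy for Adversarial Collective Classification

Claude

*Autonomous unpublished manuscript*

# *Abstract*

Links make a classifier more accurate, but they also let a change to one object spread to many others. We determine which relational models keep their accuracy under attack. The labels of $N$ objects come from a known Markov network, built from a fixed finite set of potentials with arbitrary nonnegative weights and arbitrary node biases. Attributes are independent given the labels, with fixed, strictly positive, linearly independent class-conditional distributions. An adversary who sees the labels makes $D$ changes, each to one object's attributes or to one unit of link weight.

Suppose the potentials are supermodular under some order of the labels, as in two-class associative networks. For every fixed $\eta>0$, we give a randomized polynomial-time classifier whose expected error is within $\eta N$ of the Bayes error. On every graph and every input, one change moves its predicted label distributions by $O(1/\eta^2)$ in total. The Bayes rule itself loses only $O(\sqrt{DN\log N})$ labels. Two-class examples show that the first bound is optimal and the second is optimal up to the logarithm.

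For every other set of potentials, including associative potentials with three or more classes, there are networks on which $O(\sqrt N)$ random attribute changes cost every classifier $\Omega(N)$ extra errors. For attribute changes, the exponent $1/2$ is sharp.

# Chapter 1

# Introduction

A collective classifier labels linked objects jointly, so that evidence about one web page or account informs the labels of its neighbors. An adversary can use the same mechanism. By editing a few pages or planting a few links, a spammer may hope to change the labels of many objects that it never touched.

Torkamani and Lowd [1] studied this threat for associative Markov networks (AMNs) [2], and proposed a convex program for training against a bounded number of attribute changes. In their experiments, the error of an ordinary AMN jumped abruptly as the adversary's budget grew, while robust training cost little accuracy on clean data. They left link manipulation and non-associative models for future work. Their results raise a basic question: when can we have the full accuracy of a relational model and also be robust?

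In this paper, we answer this question for a known model with conditionally independent attributes. Our benchmark is the Bayes error with no adversary. The answer depends on one property of the potentials. We call them *orderable* if they are all supermodular under some order of the labels. Two-class AMNs are orderable, and AMNs with three or more classes are not.

Orderable models withstand any $o(N)$ changes to attributes and links, with no assumption on the degrees or the strength of the interactions. Every other family, once arbitrary weights and node biases are allowed, contains networks on which $O(\sqrt N)$ attribute changes cause a constant fraction of extra errors. This holds even for classifiers with unlimited computation. Orderability is also the known boundary between polynomial-time and NP-hard computation of the most probable labeling [3, 4]. Thus a statistical property and a computational one have the same boundary.

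Chapter 2 defines the model and reviews earlier work. Chapter 3 presents the robust classifier and its guarantees. Chapter 4 gives the lower bounds, the dichotomy, and open problems. Appendix A contains complete proofs.

# Chapter 2

# Background

## 2.1 Relational models

The labels are $0,\dots,K-1$, with $K\ge2$. A *template* $\Gamma$ is a finite set of real-valued potentials, each a function of two or more labels. A *network* on $N\ge2$ objects is a score

$$h(y)=\sum_i u_i(y_i)+\sum_a w_a\,\phi_a(y_{S_a}).$$

Link $a$ applies a potential $\phi_a\in\Gamma$ to a tuple $S_a$ of distinct objects, with weight $w_a\ge0$. The biases $u_i$ are arbitrary real functions. For any score $f$, we write $Z_f=\sum_y e^{f(y)}$ and $\pi_f(y)=e^{f(y)}/Z_f$. We write $\nu(g)$ for the expectation of $g$ under $\nu$.

The true labeling $Y$ is drawn from $\pi_h$. Given $Y$, the objects independently receive attributes $X_i\sim P(\cdot\mid Y_i)$ from a finite set $\mathcal X$, such as a set of binary vectors. **Throughout, $P$ is fixed and strictly positive, and its $K$ distributions are linearly independent.** For two classes, independence only says that the distributions differ. The posterior is $\pi_f$, where

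$$f(y)=h(y)+\sum_i\log P(X_i\mid y_i).$$

The *error* of a classifier is its expected number of wrong labels. The *Bayes rule* picks the most probable label of each object. Its error $R^*$ is the smallest possible. Positive constants $c,C$ depend only on $\Gamma$ and $P$, and may change from line to line.

A function $\phi$ is *supermodular* if

$$\phi(y\vee y')+\phi(y\wedge y')\ge\phi(y)+\phi(y'),$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. A template is *orderable* if one renumbering of the labels makes all its potentials supermodular. We then use that numbering, so every posterior score is supermodular.

The AMN potential is $\phi(y,y')=\sum_k w^k\,\mathbf 1[y=y'=k]$, with all $w^k>0$. It is supermodular for $K=2$. For $K\ge3$ it is not orderable: for any labels $a<b<c$, the inequality fails at the points $(b,b)$ and $(a,c)$.

## 2.2 Adversarial machine learning

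A *change* either replaces the attributes of one object, or raises or lowers one link weight by 1 while keeping it nonnegative. Absent links have weight zero, so this includes inserting and deleting edges in the model of [1]. The adversary makes at most $D\ge1$ changes. It knows the network, $X$, $Y$ and the classifier, but not the classifier's random choices. The classifier sees only the altered network and attributes.

Let $p_i$ be the distribution of the label assigned to object $i$. A classifier has *sensitivity* $L$ if

$$\sum_i \mathrm{TV}(p_i,p_i')\le L$$

for every two inputs that differ by one change. Here TV is total variation distance. This is a worst-case certificate: whatever the true labels are, $D$ changes add at most $LD$ expected mistakes.

Earlier guarantees for AMNs concern a margin loss. The program of [1] bounds the adversarial margin loss from above, and Zhou and Vorobeychik [5] extend it to link attacks. Neither is compared with the Bayes error.

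We do not use the integrality claim in Theorem 1 of [1], which fails as stated. Take one object of class 1, with attributes $(1,0,0)$, class weights $(5,0,0)$ and $(0,4,4)$, and budget 1. Program (3.2) of [1] has integer optimum 0, but $x=(1,\frac12,\frac12)$ and $y=(\frac12,\frac12)$ give value 1.

Collective certificates for graph neural networks [6] depend on limited receptive fields. The Lipschitz minimum-cut algorithms of [7] have bounds that depend on the size and spectrum of the graph. Robust inference is also known for broadcast trees [8], and Hopkins et al. [9] obtain near-optimal robust accuracy in the two-community stochastic block model. The last result is closest to ours in its aim. It concerns a random graph drawn given the labels, whereas our graph is arbitrary, so neither result contains the other.

# Chapter 3

# Robust Collective Classification with Ordered Labels

The main idea is to give all objects one shared random bias. Let $M(y)=\sum_i y_i$, and replace $f$ by $f+\theta M$, with $\theta$ uniform in $[-\varepsilon,\varepsilon]$.

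In a supermodular model, the effect of an attack lies between the effects of an upward and a downward push on the attacked objects. The total movement between these extremes is a derivative with respect to $\theta$. Its integral is bounded by the size of the push, so large cascades occur for only a small set of biases. A related principle, that monotonicity and conservation give $\ell_1$ contraction, is familiar from [10] and from parametric minimum cuts [11].

We must also show that the bias does little harm. In an arbitrary supermodular model, a tiny bias can change every label. In a posterior it typically cannot, because the attributes already reveal $M(Y)$ to within about $\sqrt N$.

Exact marginals are not known to be efficiently computable, even for two-class AMNs [12]. We replace them with a supermodular maximization, which preserves the certificate exactly. It uses the sequential view of the partition function due to Hazan and Jaakkola [13]. Liu and Yin [14] develop that view into approximation algorithms for log-supermodular weights. Approximate inference is only a tool here.

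Fix $0<\varepsilon<1$ and set

$$m=\lceil\varepsilon^{-2}\rceil,\qquad T=m^4,\qquad b=m^{13},\qquad n=(K-1)N.$$

Encode a labeling by $\chi(y)=(\mathbf 1[y_i\ge k])_{i,\,1\le k<K}\in\{0,1\}^n$. Independently assign each coordinate $j\le n$ a uniform stage $t(j)\in\{1,\dots,T\}$ and uniform numbers $U_{j,1},\dots,U_{j,b}\in[0,1]$.

The program has one labeling $y^\ell$ for each $\ell\in\{1,\dots,b\}^T$. It also has variables $q_j^\ell\in\{0,1/m^2,\dots,1\}$, where $q_j^\ell$ is the same variable for all $\ell$ that agree in their first $t(j)-1$ entries. Put $z_j^\ell=\mathbf 1[U_{j,\ell_{t(j)}}<q_j^\ell]$. With $H(q)$ the binary entropy in nats, define

$$\Phi(f)=\max_{q,y}\ \frac1{b^T}\sum_\ell\Big[f(y^\ell)-m\,\|z^\ell-\chi(y^\ell)\|_1+\sum_jH(q_j^\ell)\Big].\tag{3.1}$$

For bits, $-|z-z'|=2zz'-z-z'$. The objective is therefore supermodular on a product of chains whenever $f$ is supermodular. It can be maximized in time polynomial in its size [15], and by one minimum cut when all potentials are pairwise [16].

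**The classifier.**

1. Draw $\theta$ uniformly from $[-\varepsilon,\varepsilon]$, and solve (3.1) for $f+\theta M$.
2. Let $\nu_\theta$ be the empirical distribution of the optimal labelings $y^\ell$.
3. Give object $i$ label $k$ with probability proportional to $\exp(\nu_\theta(y_i=k)/\varepsilon)$.

For a function $g$, let $\partial_i g$ be the largest absolute change in $g$ when $y_i$ moves by one, and let $\|g\|=\sum_i\partial_i g$. Any $D$ changes turn $f$ into a score $f'$ with $\|f'-f\|\le CD$. Running times below count real arithmetic operations.

*Theorem* 1. Let $\Gamma$ be orderable and $0<\eta<1$. With $\varepsilon=c\eta$, the classifier runs in time $2^{(1/\eta)^{O(1)}}$ times a polynomial in the input size, and has the following properties.

(a) For any two inputs with scores $f$ and $f'$, we have $\sum_i\mathrm{TV}(p_i,p'_i)\le C\|f'-f\|/\eta^2$. In particular, its sensitivity is $O(1/\eta^2)$.

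(b) On every network, its error without an adversary is at most $R^*+\eta N$.

Hence its error under $D$ changes is at most $R^*+\eta N+CD/\eta^2$.

Part (a) needs no assumption on how the data arose. It also covers errors in estimated weights, which simply contribute to $\|f'-f\|$.

If we give up the running time and the worst-case certificate, no defense is needed at all.

*Theorem* 2. Let $\Gamma$ be orderable. Apply the Bayes rule to the altered input as if it were genuine, breaking ties in a fixed way. On every network, its error under $D$ changes is at most

$$R^*+C\sqrt{DN\log N}.$$

If the adversary does not see $Y$, the bound is $R^*+C\sqrt{DN}$.

*Proof Sketch.* Monotonicity turns concentration of the single statistic $M$ into a transportation inequality for all the posterior marginals. An attack moves the posterior by $O(D)$ in relative entropy, and therefore moves the marginals by $O(\sqrt{DN})$ in total. A union bound over attacks handles an adversary who sees $Y$. □

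# Chapter 4

# Lower Bounds and Conclusion

## 4.1 Lower bounds

A classifier that treats objects separately loses at most $D$ labels to $D$ changes. Using links has an unavoidable price, and Chapter 3 has found its order.

*Theorem* 3. Let $K=2$ and $\Gamma=\{\mathbf 1[y=y']\}$. Let each attribute be blank with probability $1/2$, and otherwise equal the label with probability $3/4$.

(a) If $N\ge2D$ is a multiple of $D$, there is a network on which blanking $D$ fixed attributes gives every classifier error at least $R^*+\sqrt{DN}/200$.

(b) For every integer $L\ge1$, there are arbitrarily large networks on which every classifier of sensitivity $L$ has error at least $R^*+N/(2080\sqrt L)$ without an adversary.

Without orderability, the loss can be linear in $N$ at a much smaller budget.

*Theorem* 4. Suppose $\Gamma$ is not orderable. For every $P$ as in Section 2.1, there are arbitrarily large networks with the following property. An adversary that overwrites the attributes of at most $C\sqrt N$ randomly chosen objects, without looking at $X$ or $Y$, gives every classifier error at least $R^*+cN$.

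In particular, on these networks any classifier within $cN/2$ of the Bayes error has sensitivity $\Omega(\sqrt N)$.

*Proof Sketch.* A template that cannot be ordered can express negation, and hence can force the labels to form an error-correcting code. We add redundancy until the code is just decodable from the attributes. Erasing $O(\sqrt N)$ attributes then prevents decoding. □

No network can be broken by substantially fewer attribute changes.

*Theorem* 5. For every template and every $D$, there is a classifier, not necessarily efficient, whose error on every network under $D$ attribute changes is at most

$$R^*+CN^{5/6}(D\log N)^{1/3}.$$

Say that $\Gamma$ *tolerates* a budget $D(N)$ if some classifier, given the budget, has error $R^*+o(N)$ uniformly over networks and adversaries.

*Corollary* (Dichotomy). If $\Gamma$ is orderable, it tolerates every budget $o(N)$ of attribute and link changes, with a polynomial-time classifier. Otherwise it tolerates $o(\sqrt N/\log N)$ attribute changes, but does not tolerate $C\sqrt N$ of them for some constant $C$.

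*Proof.* For large $N$, apply Theorem 1 with $\eta=\max\{(D/N)^{1/3},1/\log\log N\}$. The second statement is Theorems 4 and 5. □

## 4.2 Conclusion

In the setting of Section 2.1, robustness to every sublinear budget is possible exactly for orderable templates. For two-class AMNs, one minimum cut gives near-Bayes accuracy and a certificate against both attribute and link attacks. For three or more classes, associativity is not enough.

Several problems remain. We assume that the model is known, and we have not analyzed how to learn it. The running time in Theorem 1 is exponential in a power of $1/\eta$, so the classifier is not yet practical. The networks in Theorem 4 use large weights and node-specific biases, and we have not shown that bounded weights suffice. Finally, logarithmic gaps remain in Theorems 2 and 5.

# Appendix A

# Proofs of theorems

We use Hoeffding's lemma, Pinsker's inequality and the bounded differences inequality, all found in [17]. In particular, a function of independent variables with differences $c_j$ is sub-Gaussian with variance proxy $\frac14\sum_j c_j^2$.

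Let $W\ge1$ bound $\log(P(x\mid k)/P(x\mid l))$ for all $x,k,l$. By linear independence, there are functions $s_k:\mathcal X\to\mathbb R$ with

$$\mathbb E[s_k(X_i)\mid Y_i=l]=\mathbf 1[k=l].$$

## A.1 Supermodular posteriors

For distributions on labelings, define

$$\operatorname{dist}(\nu,\pi)=\sum_i\sum_{k=1}^{K-1}|\nu(y_i\ge k)-\pi(y_i\ge k)|.$$

The inner sum bounds $\max_k|\nu(y_i=k)-\pi(y_i=k)|$. Write $\preceq$ for stochastic domination. Since $M(y)=\sum_{i,k}\mathbf 1[y_i\ge k]$,

$$\pi^-\preceq\nu,\nu'\preceq\pi^+\quad\Longrightarrow\quad\operatorname{dist}(\nu,\nu')\le\pi^+(M)-\pi^-(M).\tag{A.1}$$

*Lemma* 1. Let $f$ be supermodular, and let $v_i\ge\partial_i g$ for all $i$. Both pairs $(f_1,f_2)=(f-v\cdot y,\,f+g)$ and $(f_1,f_2)=(f+g,\,f+v\cdot y)$ satisfy

$$f_2(y\vee y')+f_1(y\wedge y')\ge f_2(y)+f_1(y')\quad\text{for all }y,y'.\tag{A.2}$$

Consequently, $\pi_{f-v\cdot y}\preceq\pi_{f+g}\preceq\pi_{f+v\cdot y}$.

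*Proof.* Let $u=(y\vee y')-y=y'-(y\wedge y')\ge0$. Both $|g(y\vee y')-g(y)|$ and $|g(y')-g(y\wedge y')|$ are at most $v\cdot u$. Together with supermodularity of $f$, this gives (A.2). Holley's theorem [18] states that (A.2) implies $\pi_{f_1}\preceq\pi_{f_2}$. □

Define

$$\omega_f(\varepsilon)=\pi_{f+\varepsilon M}(M)-\pi_{f-\varepsilon M}(M).$$

An *$\varepsilon$-tilt* is a function $g(y)=\text{const}+\sum_{i,k}a_{ik}\mathbf 1[y_i\ge k]$ with all $|a_{ik}|\le\varepsilon$. The $2^n$ tilts with zero constant and all $a_{ik}=\pm\varepsilon$ are *sign tilts*. The maximum of $\nu(g)-\pi(g)$ over $\varepsilon$-tilts is $\varepsilon\operatorname{dist}(\nu,\pi)$, and a sign tilt attains it.

*Lemma* 2. Let $f$ be supermodular. For every $\varepsilon$-tilt $g$ and every distribution $\nu$,

$$\log\pi_f(e^g)\le\pi_f(g)+\varepsilon\,\omega_f(\varepsilon),\qquad \operatorname{dist}(\nu,\pi_f)\le\omega_f(\varepsilon)+\frac{\mathrm{KL}(\nu\|\pi_f)}{\varepsilon}.$$

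*Proof.* Convexity of $t\mapsto\log\pi_f(e^{tg})$ gives $\log\pi_f(e^g)\le\pi_{f+g}(g)$. By Lemma 1, both $\pi_f$ and $\pi_{f+g}$ lie between $\pi_{f-\varepsilon M}$ and $\pi_{f+\varepsilon M}$. So (A.1) gives $\pi_{f+g}(g)-\pi_f(g)\le\varepsilon\omega_f(\varepsilon)$, which proves the first claim. For the second, apply the entropy inequality $\nu(g)\le\mathrm{KL}(\nu\|\pi_f)+\log\pi_f(e^g)$ to a maximizing sign tilt. □

*Lemma* 3. If $f$ is the clean posterior score, then $\mathbb E\,\omega_f(\varepsilon)\le C\varepsilon N$ for every $\varepsilon>0$.

*Proof.* Let $s=\sum_k k\,s_k$ and $\sigma=\max s-\min s$. Then $\mathbb E[s(X_i)\mid Y]=Y_i$. Define

$$\Lambda(t)=\log\mathbb E\Big[e^{t(M(Y)-\sum_i s(X_i))}\,\Big|\,X\Big].$$

Jensen's inequality, followed by Hoeffding's lemma conditionally on $Y$, gives $\mathbb E\Lambda(t)\le t^2\sigma^2N/8$. The function $\Lambda$ is convex and $\Lambda(0)=0$, so $\Lambda(\varepsilon)+\Lambda(-\varepsilon)\ge0$. Therefore

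$$\omega_f(\varepsilon)=\Lambda'(\varepsilon)-\Lambda'(-\varepsilon)\le\frac{\Lambda(2\varepsilon)+\Lambda(-2\varepsilon)}{\varepsilon}.$$

The right side has expectation at most $\varepsilon\sigma^2N$. □

*Proof of Theorem 2.* Fix $X$. Let $\pi=\pi_f$, and let $R^*(X)$ be the conditional Bayes error. For an attack $a$, let $f_a$ be the altered score, and let $e_a(y)$ count the mistakes of the resulting output when the truth is $y$.

We have $\mathrm{KL}(\pi_{f_a}\|\pi)\le\max(f_a-f)-\min(f_a-f)\le CD$. The output maximizes each marginal of $\pi_{f_a}$, so Lemma 2 gives

$$\pi(e_a)\le R^*(X)+2\operatorname{dist}(\pi_{f_a},\pi)\le R^*(X)+2\omega_f(\varepsilon)+CD/\varepsilon.$$

If the adversary does not see $Y$, then $Y$ has law $\pi$ given $X$ and $a$. Lemma 3 with $\varepsilon=\sqrt{D/N}$ finishes this case.

In general, the number of attacks is at most $e^{CD\log N}$, and each $\varepsilon e_a$ is an $\varepsilon$-tilt. By Lemma 2,

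$$\mathbb E\big[\max_a\,(e_a(Y)-\pi(e_a))\,\big|\,X\big]\le\frac1\varepsilon\log\sum_a\pi\big(e^{\varepsilon(e_a-\pi(e_a))}\big)\le\frac{CD\log N}{\varepsilon}+\omega_f(\varepsilon).$$

Add the two bounds, apply Lemma 3, and take $\varepsilon=\sqrt{D\log N/N}$. □

## A.2 The classifier

*Lemma* 4. Fix a score $f$, and let $g$ range over zero and the sign tilts. Over the random stages and numbers $U$, the quantity

$$\mathcal E=\max_g\big[\Phi(f+g)-\log Z_{f+g}\big]+\log Z_f-\Phi(f)$$

has expectation at most $Cn/m$.

*Proof.* Let $B_t$ be the set of coordinates of stage $t$. Write $z_t$ for the restriction of $z\in\{0,1\}^n$ to $B_t$, and define $z_{<t}$ and $z_{\le t}$ similarly. Set

$$V_T(z)=\max_y\big[f(y)-m\|z-\chi(y)\|_1\big],$$

$$V_{t-1}(z_{<t})=\max_q\Big[\sum_{j\in B_t}H(q_j)+\mathbb E_{z_t\sim q}V_t(z_{<t},z_t)\Big].$$

Here each $q_j$ lies on the grid of (3.1), and $z_t$ has independent bits with means $q_j$. Every $V_t$ is $m$-Lipschitz in Hamming distance. Define the same functions for each $f+g$.

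*Sampling.* The value $\Phi(f+g)$ comes from this recursion when each expectation is replaced by an average over the $b$ samples $z_j=\mathbf 1[U_{j,s}<q_j]$. Let $\xi_t$ be the largest absolute difference between this average of $V_t$ and its expectation, over all $g$, $z_{<t}$ and $q$. Backward induction shows that $\Phi(f+g)$ is within $\sum_t\xi_t$ of the corresponding $V_0$.

There are at most $2^{n+1}(m^2+1)^n$ choices of $(g,z_{<t},q)$. Given the stages, each average depends on at most $bn$ independent numbers, with differences at most $m/b$. Hence $\mathbb E\xi_t\le Cnm^{3/2}/\sqrt b$, and $\mathbb E\sum_t\xi_t\le Cn/m$.

*Upper bound.* The Gibbs variational principle, applied at each stage, gives

$$V_0\le\log\sum_z e^{V_T(z)}\le\log Z_f+n\log(1+e^{-m})\le\log Z_f+n/m.$$

The same holds for each $f+g$.

*Lower bound.* Let $A=\chi(Y')$ with $Y'\sim\pi_f$, and put

$$\Delta_t=\sum_{j\in B_t}H(A_j\mid A_{<t})-H(A_t\mid A_{<t})\ge0,$$

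where $H$ now denotes Shannon entropy and $A_t$ is the block of stage $t$. This is the mean relative entropy between the conditional law of $A_t$ and the product of its marginals.

Marton's inequality [17, Chapter 8] states that a law on $k$ bits at relative entropy $\Delta$ from a product law can be coupled to it with expected Hamming distance at most $\sqrt{k\Delta/2}$. In the recursion, choose $q$ by rounding the conditional marginals of $A_t$ to the grid. Rounding costs at most $m\cdot m^{-2}+H(m^{-2})\le3/m$ per coordinate. Thus

$$\mathbb EV_{t-1}(A_{<t})\ge H(A_t\mid A_{<t})+\mathbb EV_t(A_{\le t})-m\sqrt{|B_t|\Delta_t/2}-3|B_t|/m.$$

Sum over $t$. Since $V_T(A)\ge f(Y')$ and $H(A)+\mathbb Ef(Y')=\log Z_f$, the Cauchy–Schwarz inequality gives

$$V_0\ge\log Z_f-m\sqrt{n\textstyle\sum_t\Delta_t/2}-3n/m.$$

We bound $\sum_t\Delta_t$ by a standard random-order argument, as in [19]. Generate the stages as $t(j)=\lceil T\tau_j\rceil$, with the $\tau_j$ independent and uniform in $[0,1]$. Let

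$$I(s)=\sum_j\mathbb E_\tau\, H\big(A_j\mid A_k:k\ne j,\ \tau_k<s\big).$$

This function is nonincreasing with values in $[0,n]$. The chain rule gives $H(A)=\int_0^1I(s)\,ds$. Therefore

$$\mathbb E\sum_t\Delta_t=\frac1T\sum_{t=1}^T I\Big(\frac{t-1}T\Big)-\int_0^1I(s)\,ds\le\frac nT.$$

As $T=m^4$, we get $\mathbb E[\log Z_f-V_0]\le4n/m$. The three bounds together prove the lemma. □

*Proof of Theorem 1.* The running time follows from the size of (3.1).

(a) Fix the stages and the numbers $U$. Let $g=f'-f$ and $v_i=\partial_i g$, and write $f^\pm_\theta=f\pm v\cdot y+\theta M$.

Apply (A.2) to each $y^\ell$, and use supermodularity of the other terms in (3.1). This shows that the objectives for $f_1$ and $f_2$ also satisfy (A.2), as functions of all the program's variables. So the join of a maximizer for $f_1$ and a maximizer for $f_2$ is a maximizer for $f_2$, and their meet is a maximizer for $f_1$. This is Topkis's comparison argument [20].

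It follows that every maximizer for $f+\theta M$ or $f'+\theta M$ lies between the smallest maximizer for $f^-_\theta$ and the largest maximizer for $f^+_\theta$. Let $\nu^\pm_\theta$ be the empirical distributions of these two extremes. By (A.1),

$$\operatorname{dist}(\nu_\theta,\nu'_\theta)\le\nu^+_\theta(M)-\nu^-_\theta(M)=\frac d{d\theta}\big[\Phi(f^+_\theta)-\Phi(f^-_\theta)\big].$$

The equality holds for all but finitely many $\theta$, because each $\Phi(f^\pm_\theta)$ is a maximum of finitely many affine functions of $\theta$. The bracket always lies in $[0,2(K-1)\|g\|]$. Averaging over $\theta$ gives

$$\mathbb E_\theta\operatorname{dist}(\nu_\theta,\nu'_\theta)\le(K-1)\|g\|/\varepsilon.$$

The map in step 3 is $(1/\varepsilon)$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, its derivative in a direction $u$ has $\ell_1$ norm $\varepsilon^{-1}\sum_kp(k)\,|u_k-\sum_lp(l)u_l|\le\varepsilon^{-1}\|u\|_\infty$. Averaging over all random choices,

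$$\sum_i\mathrm{TV}(p_i,p_i')\le(K-1)\|g\|/(2\varepsilon^2).$$

(b) Fix $X$ and $\theta$. Let $f_\theta=f+\theta M$, and let $\mathcal E$ be the quantity of Lemma 4 for $f_\theta$. A maximizer for $f_\theta$ is feasible for $f_\theta+g$. So for every sign tilt $g$, Lemma 2 gives

$$\nu_\theta(g)\le\Phi(f_\theta+g)-\Phi(f_\theta)\le\log\pi_{f_\theta}(e^g)+\mathcal E\le\pi_{f_\theta}(g)+\varepsilon\omega_{f_\theta}(\varepsilon)+\mathcal E.$$

The mean $\pi_{f+tM}(M)$ is nondecreasing in $t$, so $\omega_{f_\theta}(\varepsilon)\le\omega_f(2\varepsilon)$. Lemma 1 and (A.1) also give $\operatorname{dist}(\pi_{f_\theta},\pi_f)\le\omega_f(\varepsilon)$. Hence

$$\operatorname{dist}(\nu_\theta,\pi_f)\le\omega_f(2\varepsilon)+\omega_f(\varepsilon)+\mathcal E/\varepsilon.$$

By Lemmas 3 and 4, the expectation of the right side is at most $C\varepsilon N$.

Step 3 picks a label whose expected $\nu_\theta$-probability is within $\varepsilon\log K$ of the maximum. The error is therefore at most

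$$R^*+2\,\mathbb E\operatorname{dist}(\nu_\theta,\pi_f)+\varepsilon N\log K\le R^*+C\varepsilon N.$$

Take $\varepsilon=c\eta$ with $c$ small enough. The final claim of the theorem follows from (a) and (b). □

## A.3 Stars

*Proof of Theorem 3.* Write the labels as $\pm1$. Take a star with hub $0$, $n$ leaves and no biases. Choose the link weight so that $\mathbb E[Y_j\mid Y_0]=aY_0$, where $a=1/(4\sqrt n)$. Let $X^\circ$ be $X$ with the hub's attribute blanked.

Condition on leaf $j$ having a blank attribute. Its posterior mean is then $a\,\mathbb E[Y_0\mid X]$. The hub's own attribute ensures that $\mathbb E\,|\mathbb E[Y_0\mid X]|\ge1/4$.

Given $Y_0$, the law of each other leaf's attribute has $\chi^2$-divergence $a^2/8$ from the symmetric law. By Pinsker's inequality, the joint law of these attributes is within total variation $a\sqrt n/4=1/16$ of the symmetric product law. So $\mathbb E\,|\mathbb E[Y_0\mid X^\circ]|\le1/8$.

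Define the *regret* of a prediction as its posterior error given $X$, minus the minimum possible. Regret is nonnegative. At a blank leaf, any prediction from $X^\circ$ has expected regret at least $\frac a2(\frac14-\frac18)=a/16$. Each leaf is blank with probability $1/2$, so the blank leaves contribute at least $na/32$.

(a) Take $D$ disjoint stars, so that $N=D(n+1)$, and blank every hub. The total regret is at least $D\sqrt n/128\ge\sqrt{DN}/200$.

(b) Take any number of disjoint stars with $n=64L$, and consider one of them. The regret at a blank leaf changes by at most $a$ times the total variation change in its prediction. Restoring this star's hub attribute is one change, so it reduces the regret on the star's blank leaves by at most $aL$. On clean input, each star therefore contributes at least $a(n/32-L)=\sqrt L/32$. A star has at most $65L$ objects, which gives the claim. □

## A.4 Templates that cannot be ordered

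We use a version of the pair graph of Kolmogorov and Živný [3]. A *restriction* $\psi$ is obtained from a potential in $\Gamma$ by choosing two arguments, in either order, and fixing the rest. For ordered pairs of distinct labels $\alpha=(a,b)$ and $\beta=(c,d)$, put

$$\psi[\alpha,\beta]=\psi(a,c)+\psi(b,d)-\psi(a,d)-\psi(b,c).$$

Join $\alpha$ and $\beta$ by an edge, possibly a loop, if $\psi[\alpha,\beta]>0$ for some restriction $\psi$. Write $\bar\alpha=(b,a)$. Reversing one pair changes the sign of $\psi[\alpha,\beta]$, so reversing all pairs is an automorphism of the graph.

*Lemma* 5. If $\Gamma$ is not orderable, some pair $\alpha$ is connected to $\bar\alpha$.

*Proof.* Suppose not. The components that contain an edge then come in distinct mirror-image couples. Select one component from each couple, and call its pairs *positive*.

If $\alpha$ and $\beta$ are positive, then $\psi[\alpha,\beta]\ge0$, since otherwise $\alpha$ is joined to $\bar\beta$. If $\alpha$ is isolated, then $\psi[\alpha,\beta]=0$ for all $\psi$ and $\beta$.

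Viewed as arcs between labels, the positive pairs contain no directed cycle $\alpha_1,\dots,\alpha_k$. Along such a cycle, $\sum_i\psi[\alpha_i,\beta]=0$ by telescoping. For positive $\beta$, every term is nonnegative and therefore zero. The terms also vanish when $\bar\beta$ is positive or $\beta$ is isolated. So $\alpha_1$ would be isolated, a contradiction.

We can therefore order the labels so that $a>b$ for every positive pair $(a,b)$. Then $\psi[(a,b),(c,d)]\ge0$ whenever $a>b$ and $c>d$. On a product of chains, these increasing differences imply supermodularity [20]. So $\Gamma$ is orderable. □

*Proof of Theorem 4.* We first embed a code in a network and then tune its redundancy.

*Gadgets.* By Lemma 5, fix a walk $\alpha_0,\dots,\alpha_\ell=\bar\alpha_0$. An object of *type* $(a,b)$ has a bias that heavily penalizes all other labels. It represents the bit 1 when labeled $a$, and the bit 0 when labeled $b$. A constant number of extra objects, pinned by their biases, supply the fixed arguments of restrictions.

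Consider two objects of adjacent types, with bits $z$ and $z'$. One link and suitable biases produce the score $Jzz'$, for any $J\ge0$. They can therefore produce $-J(z-z')^2$, which ties the two bits together.

Represent each Boolean variable by a chain of $\ell$ tied objects of types $\alpha_0,\dots,\alpha_{\ell-1}$. Link the end of the chain for $z$ to the start of the chain for $z'$. Since $\alpha_{\ell-1}$ is adjacent to $\bar\alpha_0$, this produces $Jz(1-z')$. With a further bias it produces $-Jzz'$, which penalizes $z=z'=1$.

*The code.* Gallager [21] proved that for each fixed $d\ge4$ there are arbitrarily long binary linear codes with $n$ parity checks of size $d$, on $dn/3$ bits, with each bit in three checks and minimum distance linear in $n$. Their dimension is at least $(d/3-1)n$. Distinct codewords differ on at least $\delta n$ checks, for some $\delta=\delta(d)>0$. Choose $d$ so that

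$$(d/3-1)\log2-\ell W\ge1.$$

Following the graph construction of [22], give each check a *cloud* of Boolean variables, one for each assignment that satisfies the check. Penalize every pair of variables whose assignments disagree on a shared bit, and reward each variable by 1 for being on. Take $J$ larger than the total reward, and take the type and pinning penalties larger than the range of all other terms. The maximizers of the score then correspond exactly to codewords, with one variable on in each cloud.

To *duplicate* a cloud, attach to each of its variables one more object of type $\alpha_1$, tied to the start of its chain. The maximizers still correspond to codewords.

If we multiply the score by a factor tending to infinity, the prior tends to the uniform law on the maximizers. Bayes errors, with or without a fixed attack, are continuous in the prior. It suffices to analyze this uniform law.

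Let $X^t$ be $X$ with each object's attributes independently replaced by an erasure symbol with probability $t$. Let $G(t)=H(Y\mid X^t)$, and let $R(t)$ be the Bayes error given $X^t$.

*Tuning.* Fix $t\le1/2$. With no duplicates, each possible labeling differs from the labeling with all variables off in $\ell n$ objects. Comparing with the attribute law of that labeling gives $I(Y;X)\le\ell Wn$. Hence $G(t)\ge n$.

Now duplicate every cloud a large constant number of times. Each cloud can then be decoded with error probability at most $\delta/4$, independently given $Y$. Fewer than $\delta n/2$ clouds are wrong, except with exponentially small probability, and in that case the codeword is recovered. Fano's inequality gives $G(t)\le1$ for large $n$.

Pass from the first network to the second one duplicate at a time. Each step lowers $G(t)$ by at most $d$, because the new attributes depend on $Y$ only through the $d$ bits of one check. Every network on the way has $n\le N\le C_1n$, with $C_1$ independent of $t$.

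Set $B=4W\sqrt{C_1}$ and $\kappa=A/\sqrt n$, where $A$ is a constant chosen below. For large $n$, one of these networks satisfies

$$B\sqrt n\le G(\kappa)\le2B\sqrt n.\tag{A.3}$$

*Large error after erasure.* Let $\Sigma=-\log\Pr(Y\mid X^\kappa)$, whose mean is $G(\kappa)$. Adding a codeword permutes the objects within each cloud and its duplicates, preserving types. These permutations act transitively on the possible labelings. So the law of $\Sigma$ given $Y=y$ does not depend on $y$.

Given $Y$, the coordinates of $X^\kappa$ are independent, and changing one alters $\Sigma$ by at most $2W$. Thus $\operatorname{Var}\Sigma\le NW^2$. By Chebyshev's inequality and (A.3), for large $n$ the true labeling has posterior mass greater than $1/4$ with probability at most $1/4$. Any decoder therefore finds $Y$ with probability at most $1/4+1/4$.

A labeling with fewer than $\delta n/2$ mistakes determines $Y$, so

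$$R(\kappa)\ge\delta n/4.$$

*Small error before erasure.* We use the derivative identity behind the area theorem of coding theory [23]. The conditional entropy is multilinear in the separate erasure probabilities, so

$$G'(t)=\sum_iI(Y_i;X_i\mid X^t_{-i}).$$

Each object has at most two possible labels. Suppose their conditional probabilities are $q$ and $1-q$. Let $\gamma>0$ be the least total variation distance between two of the distributions $P(\cdot\mid k)$. By Pinsker's inequality, the information in $X_i$ is at least $2q(1-q)\gamma^2\ge\gamma^2\min(q,1-q)$.

The expectation of $\min(q,1-q)$ is at least the clean Bayes error of object $i$. Hence $G'(t)\ge\gamma^2R(0)$. Integrating over $[0,\kappa]$ and using (A.3),

$$R(0)\le\frac{2Bn}{\gamma^2A}.$$

Choose $A$ so that this is at most $\delta n/16$.

*The attack.* The adversary selects each object with probability $\kappa$ and overwrites its attributes with a fixed value. If more than $2\kappa N=O(\sqrt N)$ objects are selected, it does nothing, which happens with probability $o(1)$. Otherwise the altered input is a function of $X^\kappa$. Every classifier thus has error at least

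$$R(\kappa)-o(N)\ge R(0)+\delta n/8.$$

Since $N\le C_1n$, this is an excess of $\Omega(N)$. □

## A.5 Arbitrary templates

*Proof of Theorem 5.* The idea of choosing among denoisers by an unbiased estimate of their loss comes from universal denoising [24, 25]. We may assume $D\log N\le\sqrt N$, since otherwise the bound is trivial.

Assign the objects independently and uniformly to $F$ folds. For a fold $S$, an object $i\in S$ and attribute values $x$ outside $S$, let $g_i^x:\mathcal X\to\{0,\dots,K-1\}$ be the Bayes rule for $Y_i$ given $X_{S^c}=x$ and $X_i$.

*Hiding a fold costs little.* One rule available for object $i$ fills in the rest of its fold with independent draws from $P(\cdot\mid0)$, and then applies the full Bayes rule. Condition on $Y$ and average over the folds. The resulting coordinates $j\ne i$ are independent, with laws

$$(1-1/F)\,P(\cdot\mid Y_j)+P(\cdot\mid0)/F.$$

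Each has $\chi^2$-divergence at most $e^W/F^2$ from the true law. By Pinsker's inequality, the error at $i$ grows by at most $C\sqrt N/F$. So on clean data, the rules $g_i^{X_{S^c}}$ have total error at most $R^*+CN^{3/2}/F$.

*Selecting a rule.* For $g:\mathcal X\to\{0,\dots,K-1\}$, define

$$\lambda(g,x_i)=\sum_k s_k(x_i)\Pr\big(g(X_i)\ne k\mid Y_i=k\big).$$

The difference $\lambda(g,X_i)-\mathbf 1[g(X_i)\ne Y_i]$ is bounded by $C$ and has mean zero given $Y$.

Let $\tilde X$ be the altered attributes. In each fold $S$, consider all $x$ that differ from $\tilde X_{S^c}$ in at most $D$ objects. Choose the one minimizing $\sum_{i\in S}\lambda(g_i^x,\tilde X_i)$, and output the labels $g_i^x(\tilde X_i)$.

The true $X_{S^c}$ is a candidate, and every candidate lies within distance $2D$ of it. Condition on the folds, $Y$ and $X_{S^c}$. This ball is then fixed and has at most $e^{CD\log N}$ elements, while the attributes in $S$ are still independent. Hoeffding's lemma gives

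$$\mathbb E\max_x\Big|\sum_{i\in S}\big(\lambda(g_i^x,X_i)-\mathbf 1[g_i^x(X_i)\ne Y_i]\big)\Big|\le C\sqrt{|S|\,D\log N}.$$

The chosen rule makes more mistakes than the true candidate makes on clean data by at most twice this maximum, plus $C$ times the number of changes inside $S$. Summing over the folds, the error is at most

$$R^*+C\big(N^{3/2}/F+\sqrt{FND\log N}+D\big).$$

Taking $F=\lceil(N^2/(D\log N))^{1/3}\rceil$ completes the proof. □

# Bibliography

[1] M. A. Torkamani. *Convex Adversarial Collective Classification.* Directed research project report, University of Oregon, 2013. Conference version with D. Lowd in *ICML*, 2013.

[2] B. Taskar, V. Chatalbashev, and D. Koller. Learning associative Markov networks. In *ICML*, 2004.

[3] V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *Journal of the ACM*, 60(2), 2013.

[4] V. Kolmogorov, J. Thapper, and S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing*, 44(1), 2015.

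[5] K. Zhou and Y. Vorobeychik. Robust collective classification against structural attacks. In *UAI*, 2020.

[6] J. Schuchardt, A. Bojchevski, J. Klicpera, and S. Günnemann. Collective robustness certificates: Exploiting interdependence in graph neural networks. In *ICLR*, 2021.

[7] Q. C. Liu, G. Velegkas, Y. Yoshida, and F. Zhou. Pointwise Lipschitz continuous graph algorithms via proximal gradient trajectory analysis. arXiv:2405.08938, 2024.

[8] S. B. Hopkins and A. Li. Adversarially-robust inference on trees via belief propagation. In *COLT*, 2024.

[9] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.

[10] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 78, 1980.

[11] A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *International Journal of Computer Vision*, 84, 2009.

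[12] L. A. Goldberg and M. Jerrum. The complexity of ferromagnetic Ising with local fields. *Combinatorics, Probability and Computing*, 16, 2007.

[13] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In *ICML*, 2012.

[14] J. Liu and Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

[15] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80, 2000.

[16] D. Schlesinger and B. Flach. Transforming an arbitrary minsum problem into a binary one. Technical report, TU Dresden, 2006.

[17] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[18] R. Holley. Remarks on the FKG inequalities. *Communications in Mathematical Physics*, 36, 1974.

[19] N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. In *STOC*, 2024.

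[20] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.

[21] R. G. Gallager. *Low-Density Parity-Check Codes.* MIT Press, 1963.

[22] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2), 1996.

[23] C. Méasson, A. Montanari, and R. Urbanke. Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. *IEEE Transactions on Information Theory*, 54, 2008.

[24] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Universal discrete denoising: Known channel. *IEEE Transactions on Information Theory*, 51, 2005.

[25] E. Ordentlich, K. Viswanathan, and M. J. Weinberger. Twice-universal denoising. *IEEE Transactions on Information Theory*, 59, 2013.
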